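# A KKT GUARANTEE FOR THE POLL-ONLY PATTERN SEARCH FILTER METHOD REQUIRES INCOMMENSURABLE MESH FACTORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pattern search filter method of Audet and Dennis polls finitely many directions around a feasible and an infeasible incumbent. Some of its runs are known to miss every Karush-Kuhn-Tucker (KKT) point. This paper determines whether any use of the method's freedom can prevent this, for problems with one smooth inequality constraint, a feasible starting point, and no global SEARCH. The answer depends on the factors that coarsen and refine the mesh. Suppose that they are powers of one number, as the method requires. Then for every finite set of directions there is a smooth convex problem on which every run fails. More precisely, near a boundary point with a generic normal, the incumbents move only a distance proportional to the initial mesh size and slack, provided that the steps stay local and that the multiplier estimates along the poll directions are positive and differ by a factor less than 2. The constant 2 cannot be increased. Suppose instead that the mesh size may be halved and tripled, or that any other incommensurable pair of factors is allowed. Then a fixed set of $O(n^2)$ directions and a deterministic polling strategy produce a KKT limit point on every such problem in $\mathbb R^n$ with a regular boundary and a compact feasible level set.

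**Key words.** Pattern search algorithm, filter algorithm, derivative-free optimization, nonconvergence, mesh size parameter, constrained optimization.

**AMS subject classifications.** 90C30, 90C56, 65K05

## 1. Introduction

We study pattern search for the problem

$$
\min_{z\in X} f(z)\quad\text{s.t.}\quad c(z)\le 0, \tag{1.1}
$$

where $X\subseteq\mathbb R^n$ is convex with nonempty interior, $n\ge2$, and $f$ and $c$ are real valued and continuously differentiable. An algorithm has access only to values of $f$ and $c$.

Generalized pattern search (GPS) [13] evaluates trial points along a finite set $D$ of directions. If infeasible points are simply discarded, which is the barrier approach, then GPS can stall at a boundary point that is not a KKT point [10]. Audet and Dennis [2] used the filter of Fletcher and Leyffer [8] in place of the barrier. Their method may poll around the best feasible point or around the least infeasible one, and it solves the example of [10].

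For the objective function, their main result [2, Proposition 6.7] places $-\nabla f$ at a limit point in a cone that depends on $D$. They also construct one run, with purposely chosen poll sets, whose limit is not a KKT point [2, Section 7.3]. Their closing discussion recommends more directions, the use of both poll centers, and local or global SEARCH steps. They expect that the failures which survive these measures are contrived.

Later work obtains first order conditions by changing the method. Mesh adaptive direct search and the progressive barrier use asymptotically dense directions [3, 4]. The filter method of Dennis, Price and Coope [6] uses approximate constraint gradients. Lewis and Torczon [11] and Brilli *et al.* [5] keep finitely many directions but minimize a merit function. The survey [7] describes these developments. To our knowledge, none of this work settles what the original method can achieve when its choices are made as well as possible.

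We answer this question for (1.1), for runs that start at a feasible point and have no global SEARCH. Call the mesh factors *commensurable* if $\log\gamma/\log\theta$ is rational for every coarsening factor $\gamma$ and refinement factor $\theta$. This always holds in [2]. The results are as follows.

- With commensurable factors, every run is confined near its starting point on a nearly linear problem with a generic constraint normal, if the directional multiplier estimates are positive and satisfy an inequality $\alpha<2\beta$ (Theorem 3.4). This covers every rule for poll centers, poll sets and mesh updates, even a rule that knows $f$ and $c$.
- If the mesh size is capped at a small value, this confinement occurs near every KKT point interior to $X$ that has a positive multiplier and a generic normal (Corollary 3.5).
- With commensurable factors and $N$ directions, there is an open set of linear programs on which every run is trapped although $-\nabla f$ and $\nabla c$ make an angle greater than $1/(2N)$ (Proposition 5.1). In the plane, the barrier approach already attains the order $1/N$.
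- The constant 2 is the best one valid for all mesh factors (Proposition 5.4).
- On regular instances in $\mathbb R^n$, some finite $D$ and some strategy guarantee a KKT limit point if and only if the factors are not commensurable (Theorem 5.3).

Thus the finiteness of $D$ does not by itself prevent a KKT guarantee. GPS requires the factors to be powers of one rational number so that the mesh size has limit inferior zero, and Audet [1] showed that rationality cannot be dropped from that argument. With a filter, this same requirement excludes the guarantee.

Two ideas come from elsewhere. Huang and Zhang [9] prove nonconvergence of unconstrained probabilistic direct search by bounding the length of its path. We also sum a series of step lengths, although the reason for its convergence is different. Our convergent strategy zigzags across the boundary, as in the gradient based hemstitching method of Roberts and Lyvers [12].

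Section 2 describes the runs under study. Sections 3 and 4 treat commensurable and incommensurable factors, respectively. Section 5 gives the examples, the resulting equivalence, and a discussion.

## 2. The pattern search filter algorithm

**2.1. Filter and incumbents.** With one constraint, the usual violation functions are increasing functions of $\max\{c,0\}$. The filter only compares violations, so we work with $c$ itself and fix a threshold $0<c_{\max}<\infty$. The words *feasible* and *infeasible* refer to points of $X$. A trial point $z$ is *filtered* in each of the following cases:

- $z\notin X$, or $c(z)\ge c_{\max}$;
- $z$ is feasible, and an earlier feasible point $z'$ has $f(z')\le f(z)$;
- $z$ is infeasible, and an earlier infeasible point $z'$ has $c(z')\le c(z)$ and $f(z')\le f(z)$.

Otherwise $z$ is *unfiltered*. In particular, a point evaluated for the second time is filtered.

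The *feasible incumbent* $x$ minimizes $f$ over the feasible points evaluated so far. The *infeasible incumbent* $y$ minimizes $(c,f)$ lexicographically over the evaluated points with $0<c<c_{\max}$, if there are any. A point that ties an incumbent does not replace it. In [2] such a point may also serve as a poll center. The counterexamples of Sections 5.1 and 5.2 can be chosen so that no ties occur.

**2.2. Local runs.** Let $D\subset\mathbb R^n\setminus\{0\}$ be a finite positive spanning set. Let $\Gamma\subset[1,\infty)$ and $\Theta\subset(0,1)$ be finite nonempty sets, with $1\in\Gamma$. In [2], the set $D$ lies in $G\mathbb Z^n$ for a nonsingular matrix $G$, and

$$
\Gamma=\{1,\tau,\dots,\tau^{w^+}\},\qquad \Theta=\{\tau^{-1},\dots,\tau^{w^-}\}, \tag{2.1}
$$

where $\tau>1$ is rational and $w^-<0\le w^+$ are integers.

DEFINITION 2.1. *A* local run *starts from one feasible point $x_0$ and a mesh size $\Delta_0>0$. Iteration $k$ selects a current incumbent $p_k$ and a set $D_k\subseteq D$, evaluates $p_k+\Delta_kd$ for $d\in D_k$, and updates the incumbents. It then does one of the following:*

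- *it keeps the mesh size;*
- *if a trial point was unfiltered, it may* coarsen*, multiplying the mesh size by an element of $\Gamma$;*
- *if all trial points were filtered and $D_k$ is a positive spanning set, it may* refine*, multiplying the mesh size by an element of $\Theta$.*

*The run is* plain *if each iteration tries the directions of a positive spanning set in turn, stops at the first unfiltered point, and refines if there is none.*

Runs may be finite or infinite. Plain runs use only the opportunistic POLL of [2]. Local runs also include complete polling and polling around both incumbents before refining. After enlarging $D$, they include any opportunistic SEARCH within a fixed number of mesh steps of the incumbents. Our negative results hold for all local runs, while the runs that we construct are plain.

**2.3. Commensurable factors and resonance.** Let $S$ be the set of finite products of elements of $\Gamma\cup\Theta$. Let $L$ be the additive group generated by $\{sd:s\in S,\ d\in D\}$. Every trial point belongs to $x_0+\Delta_0L$.

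DEFINITION 2.2. *The factors are* commensurable *if $\log\gamma/\log\theta\in\mathbb Q$ for all $\gamma\in\Gamma$ and $\theta\in\Theta$. A vector $a$ is* nonresonant *if $a^Tz\ne0$ for every nonzero $z\in L$.*

Since $L$ is countable, almost every vector is nonresonant. In the setting of [2], it suffices that the entries of $G^Ta$ be linearly independent over $\mathbb Q$. A linear objective with a nonresonant gradient takes distinct values at distinct trial points, so it produces no ties.

LEMMA 2.3. *If the factors are commensurable, then each compact subinterval of $(0,\infty)$ contains finitely many elements of $S$.*

*Proof.* If $\Gamma=\{1\}$, then a product that exceeds a given positive number has a bounded number of factors from $\Theta$. Otherwise, pick $\gamma>1$ in $\Gamma$. The logarithms of all the factors are rational multiples of $\log\gamma$. There are finitely many factors, so $S$ consists of integer powers of one number. ∎

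## 3. Results for commensurable factors

**3.1. Directional multipliers and moves.** Fix vectors $a$ and $g$, to be thought of as $\nabla c$ and $\nabla f$, with $a^Td\neq0$ for all $d\in D$. Split $D$ into $D^+=\{d:a^Td>0\}$ and $D^-=\{d:a^Td<0\}$, and define

$$
\lambda(d)=-\frac{g^Td}{a^Td},\qquad \alpha=\max_{d\in D^+}\lambda(d),\qquad \beta=\min_{d\in D^-}\lambda(d).
$$

The number $\lambda(d)$ estimates the Lagrange multiplier from the direction $d$. At a KKT point all these estimates agree. In general $\alpha\ge\beta$. Indeed, if $\alpha<\ell<\beta$, then $(g+\ell a)^Td>0$ for all $d\in D$, which is impossible for a positive spanning set.

Throughout this section we assume the following.

**(H)** *The factors are commensurable, $a$ is nonresonant, $\lambda(d)>0$ for all $d\in D$, and either $\alpha<2\beta$ or $\Gamma=\{1\}$.*

We consider problems for which

$$
\|\nabla c(z)-a\|\le\varepsilon\quad\text{and}\quad\|\nabla f(z)-g\|\le\varepsilon\qquad\text{for all }z\in X. \tag{3.1}
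$$

The constants in Theorem 3.4, including $\varepsilon$, will depend only on $a,g,D,\Gamma$ and $\Theta$.

Choose $0<\lambda_0<\min_D\lambda$, $0<\beta_0<\beta$ and $\alpha_0>\alpha$, and put $Q=\alpha_0/\beta_0>1$. If $\alpha<2\beta$, make the choice so that $Q<2$. By the mean value theorem, there are $0<b_1\le b_2$ with the following property for all small $\varepsilon$. If $z$ and $z'=z+\Delta d$ lie in $X$, with $\Delta>0$ and $d\in D$, then $c(z')-c(z)$ has the sign of $a^Td$, and

$$
b_1\Delta\le|c(z')-c(z)|\le b_2\Delta,\qquad |f(z')-f(z)|\le b_2\Delta,\qquad\|z'-z\|\le b_2\Delta, \tag{3.2}
$$

$$
-\frac{f(z')-f(z)}{c(z')-c(z)}\in
\begin{cases}[\lambda_0,\alpha_0]&\text{if } d\in D^+,\\ [\beta_0,\infty)&\text{if } d\in D^-.\end{cases} \tag{3.3}
$$

Call $|c(z')-c(z)|$ the *height* of the step, and let $\Lambda=b_2/b_1$. The length of a step and its change in $f$ are at most $\Lambda$ times its height.

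An incumbent can be created or replaced in four ways.

| Move | Poll center | New incumbent | Direction |
|---|---|---|---|
| advance | $x$ | feasible | in $D^+$ |
| retreat | $y$ | infeasible | in $D^-$ |
| exit | $x$ | infeasible | in $D^+$ |
| entry | $y$ | feasible | in $D^-$ |

For an advance, the last column follows from (3.3), because $f$ must decrease. For the other moves it follows from the change in $c$. Advances raise $c(x)$, and retreats raise $f(y)$. The value $c(y)$ never increases.

Exits and entries are called *crossings*. An iteration that changes both incumbents makes one crossing and one other move, and we list the crossing first. With this convention, *the two incumbents just after a crossing are the endpoints of that crossing.*

**3.2. Consecutive exits.** Let the $i$th exit have height $\sigma_i$ and produce the point $y_i$. Then $0<c(y_i)\le\sigma_i$. *Period $i$* lasts from just after this exit until just before the next one, or to the end of the run if there is no next one.

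LEMMA 3.1. *During period $i$, we have $f(x)-f(y)\le\alpha_0\sigma_i$, every entry has height at most $Q\sigma_i$, and both incumbents are within $3\Lambda Q\sigma_i$ of $y_i$. If there is a next exit, then $\|y_{i+1}-y_i\|\le4\Lambda Q\sigma_i$.*

*Proof.* The first inequality holds at the start of the period by (3.3). Advances and entries lower $f(x)$, and retreats raise $f(y)$, so it continues to hold. Just after an entry of height $\sigma$ we have $\beta_0\sigma\le f(x)-f(y)$. Hence $\sigma\le Q\sigma_i$.

The retreats in the period have total height at most $c(y_i)$, so $\|y-y_i\|\le\Lambda\sigma_i$ throughout. Let $\sigma\le Q\sigma_i$ be the height of the latest crossing. Its feasible endpoint has $c\ge-\sigma$, so the advances since that crossing have total height at most $\sigma$. Therefore $\|x-y_i\|\le\Lambda\sigma_i+2\Lambda\sigma\le 3\Lambda Q\sigma_i$. Finally, an exit made at this moment has height at most $c(y)-c(x)\le\sigma$, and so has length at most $\Lambda Q\sigma_i$. ∎

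The next lemma is the only place where arithmetic is used. It shows that an exit must reduce the violation by a definite amount unless the mesh has first become very fine.

LEMMA 3.2. *For each $\mu\in(0,1)$ there is a $\kappa>0$ such that the following holds for all sufficiently small $\varepsilon$. Consider a crossing with height $\sigma$, mesh size $\Delta'$ and infeasible endpoint $y'$. Suppose that the next crossing is an exit producing $y''$, and that all mesh sizes from the first crossing through the second are at least $\mu\Delta'$. Then $c(y')-c(y'')\ge\kappa\sigma$.*

*Proof.* Let $x'$ be the feasible endpoint of the first crossing. The point $y''$ is obtained from $x'$ by some advances followed by the exit. Thus

$$
y''-y'=\Delta'z,\qquad z=\pm d_0+\sum_{l=1}^q s_ld_l,
$$

where $d_0\in D$, and $d_l\in D^+$, $s_l\in S$, $s_l\ge\mu$ for $l\geq1$. By (3.2),

$$
b_1\Delta'\sum_l s_l\le c(y'')-c(x')\le c(y')-c(x')=\sigma\le b_2\Delta'.
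$$

Hence $q\le\Lambda/\mu$ and $s_l\in[\mu,\Lambda]$. Also $z\ne0$, because $y''$ is a new point. By Lemma 2.3, $z$ belongs to a finite set $Z\subset L\setminus\{0\}$ that does not depend on the run or on $\varepsilon$.

Nonresonance gives $\chi:=\min_{z\in Z}|a^Tz|>0$. If $\varepsilon\max_{z\in Z}\|z\|\le\chi/2$, then (3.1) gives

$$
|c(y'')-c(y')|\ge\chi\Delta'/2\ge\chi\sigma/(2b_2).
$$

Since $c(y'')\le c(y')$, we may take $\kappa=\chi/(2b_2)$. ∎

A run can avoid Lemma 3.2 by refining the mesh, adjusting $x$ with very short steps, and coarsening again. However, refinement requires an unsuccessful poll, and such a poll limits the height of the next exit.

LEMMA 3.3. *There are $\rho\in(0,1)$ and $K_1>0$ such that the following holds for all sufficiently small $\varepsilon$. If exit $i+1$ exists and $X$ contains the closed ball of radius $4\Lambda Q\sigma_i$ about $y_i$, then*

$$
\sigma_{i+1}\le\rho\,\sigma_i+K_1\big(c(y_i)-c(y_{i+1})\big). \tag{3.4}
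$$

*Proof.* Put $\rho_0=0$ if $\Gamma=\{1\}$, and $\rho_0=\max\{1-\lambda_0/\alpha_0,\ Q-1\}$ otherwise. In both cases $\rho_0<1$. Choose $\nu\in(0,1)$ so that

$$
\rho:=\rho_0+\nu Q(1+1/\alpha_0)<1.
$$

Let $\mu=\nu\min\Theta/\Lambda$, take $\kappa$ from Lemma 3.2, and set $K_1=\max\{1/\kappa,\Lambda/\alpha_0\}$. Write $\delta=c(y_i)-c(y_{i+1})$.

Consider the last crossing before exit $i+1$. It is either exit $i$ or an entry. Let it have height $\sigma$, mesh size $\Delta'$, feasible endpoint $x'$ and infeasible endpoint $y'$. Then

$$
\sigma_{i+1}\le\sigma\le Q\sigma_i\qquad\text{and}\qquad c(y')-c(y_{i+1})\le\delta.
$$

If the mesh size stays at least $\mu\Delta'$ through exit $i+1$, then Lemma 3.2 gives $\sigma_{i+1}\le\delta/\kappa$, and (3.4) holds.

Otherwise, some iteration between the two crossings refines a mesh size $\Delta<\mu\Delta'/\min\Theta$. Since $\sigma\ge b_1\Delta'$, this mesh size satisfies

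$$
b_2\Delta\le\nu\sigma .
$$

Let $x$ and $y$ be the incumbents at that iteration. Its trial points are all filtered, and they lie in $X$ by Lemma 3.1. Its directions positively span, so they meet both $D^+$ and $D^-$. Only advances and retreats occur before the exit, so $\sigma_{i+1}\le c(y)-c(x)$.

*Case 1: $\Gamma=\{1\}$.* The exit uses a mesh size less than $\Delta$. Hence $\sigma_{i+1}\le\nu\sigma\le\rho\sigma_i$.

*Case 2: the poll center is $x$.* Take a trial point $z=x+\Delta d$ with $d\in D^+$. It is filtered although $f(z)<f(x)$, so it is infeasible and $c(z)\ge c(y)$. Hence $\sigma_{i+1}\le c(z)-c(x)\le\nu\sigma\le\rho\sigma_i$.

*Case 3: $\Gamma\ne\{1\}$ and the poll center is $y$.* Take a trial point $z=y+\Delta d$ with $d\in D^-$. It is filtered although $c(z)<c(y)$, so it is feasible and $f(z)\ge f(x)$. Hence $f(x)-f(y)\le\nu\sigma$.

Advances lead from $x'$ to $x$, and retreats of total height at most $\delta$ lead from $y'$ to $y$. Therefore

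$$
P:=f(x')-f(y')\le\alpha_0\big(c(x)-c(x')\big)+\nu\sigma+\Lambda\delta .
$$

It follows that

$$
\sigma_{i+1}\le\sigma-\big(c(x)-c(x')\big)\le\Big(\sigma-\frac P{\alpha_0}\Big)+\frac{\nu Q}{\alpha_0}\sigma_i+\frac{\Lambda}{\alpha_0}\delta .
$$

It remains to bound $\sigma-P/\alpha_0$ by $\rho_0\sigma_i$. If the crossing is exit $i$, then $\sigma=\sigma_i$ and $P\ge\lambda_0\sigma_i$, which suffices. If it is an entry, then $\beta_0\sigma\le P\le\alpha_0\sigma_i$ by (3.3) and Lemma 3.1. In that case

$$
\sigma-\frac P{\alpha_0}\le P\Big(\frac1{\beta_0}-\frac1{\alpha_0}\Big)\le(Q-1)\sigma_i .\qquad∎
$$

**3.3. Confinement of the incumbents.** The last term of (3.4) telescopes, and this gives the main negative result.

THEOREM 3.4. *Assume (H). There are $\varepsilon,K>0$, depending only on $a,g,D,\Gamma$ and $\Theta$, with the following property. Suppose that (3.1) holds, that $x_0$ is feasible, and that $X$ contains the closed ball of radius*

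$$
K\big(\Delta_0+|c(x_0)|\big)
$$

*about $x_0$. Then all incumbents of every local run from $(x_0,\Delta_0)$ lie in this ball.*

*Proof.* Take $\varepsilon$ as in Lemma 3.3, and let $r=\Delta_0+|c(x_0)|$. Before the first exit, every iteration that finds an unfiltered point makes an advance. These advances have total height at most $|c(x_0)|$, so each uses a mesh size at most $|c(x_0)|/b_1$. Up to and including the first exit, the mesh size is therefore at most $\max\{\Delta_0,\ |c(x_0)|\max\Gamma/b_1\}$.

Consequently there is a constant $K_2$ such that all incumbents up to that time are within $K_2r$ of $x_0$, and $\sigma_1\le K_2r$ if a first exit occurs. Put $K_3=(1+K_1)K_2/(1-\rho)$ and $K=K_2+4\Lambda QK_3$.

Suppose that exit $j$ exists and that (3.4) holds for all $i<j$. Summing these inequalities gives

$$
\sum_{i=1}^j\sigma_i\le\frac{\sigma_1+K_1c(y_1)}{1-\rho}\le K_3r .
$$

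By Lemma 3.1, $\|y_j-x_0\|+4\Lambda Q\sigma_j\le Kr$. The ball of radius $4\Lambda Q\sigma_j$ about $y_j$ thus lies in the ball of the statement. It contains all incumbents of period $j$. If there is another exit, Lemma 3.3 now gives (3.4) for $i=j$. Induction on $j$ finishes the proof. ∎

At a KKT point with a positive multiplier, $\alpha=\beta>0$. The theorem therefore describes the method near a typical solution at which the constraint is active.

COROLLARY 3.5. *Let the factors be commensurable. Let $\bar z$ be interior to $X$, with $c(\bar z)=0$, $\nabla c(\bar z)$ nonresonant, and $\nabla f(\bar z)=-\bar\lambda\nabla c(\bar z)$ for some $\bar\lambda>0$. There are a neighborhood $V$ of $\bar z$ and constants $\bar\Delta,K>0$ such that every local run with $x_0\in V$ and $\sup_k\Delta_k\le\bar\Delta$ keeps its incumbents within $K(\Delta_0+|c(x_0)|)$ of $x_0$. In particular, if $c(x_0)=0$ and $K\Delta_0<\|x_0-\bar z\|$, then $\bar z$ is not a limit point of the incumbents.*

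*Proof.* Hypothesis (H) holds for the gradients at $\bar z$. Let $U\subseteq X$ be a closed ball of radius $3R$ about $\bar z$ on which (3.1) holds. Choose $V$ and $\bar\Delta$ so that $\|x_0-\bar z\|$, $K(\bar\Delta+|c(x_0)|)$ and $\bar\Delta\max_D\|d\|$ are all at most $R$.

As long as its trial points lie in $U$, the run is also a local run for the domain $U$. Theorem 3.4 then places its incumbents within $2R$ of $\bar z$, so its next trial points lie in $U$. By induction, the theorem applies to the whole run. ∎

## 4. Results for incommensurable factors

In this section $X=\mathbb R^n$, and the set $\{z:c(z)\le0,\ f(z)\le f(x_0)\}$ is compact. We fix $\gamma\in\Gamma$ and $\theta\in\Theta$ with $\log\gamma/\log\theta$ irrational. An example is $\gamma=3$ and $\theta=1/2$.

A point can be unfiltered without becoming an incumbent, and such a point permits coarsening. We use these points to bring the mesh size close to any desired value. Exits can then be aimed so precisely that the loss in Lemma 3.2 does not occur.

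**4.1. Directions and mesh sizes.** Let $e_1,\dots,e_n$ be the coordinate vectors, and define

$$
D^*=\{\pm6e_l: 1\le l\le n\}\cup\{\pm qe_l\pm e_i:\ i\ne l,\ q=2,3,4\}.
$$

Given a signed coordinate vector $e=\pm e_l$, put

$$
u=6e,\qquad V_q=\{-qe\pm e_i:i\ne l\}.
$$

The cone generated by $V_q$ is $\{d:q\sum_{i\ne l}|d_i|\le-e^Td\}$. Its interior contains $-u$, and for $q=3$ it also contains $V_4$. Hence $\{u\}\cup V_3$, $\{u\}\cup V_4$, and $\{-v\}\cup V_3$ for $v\in V_4$ are positive spanning subsets of $D^*$.

LEMMA 4.1. *Let $J$ be a nonempty open interval with $\inf J>0$. Starting from $\Delta>0$, repeatedly multiply the current value by $\theta$ if the result is at least $\inf J$, and by $\gamma$ otherwise. After a finite positive number of steps, the value lies in $J$. All values lie between $\min\{\Delta,\inf J\}$ and $\max\{\Delta,(\gamma/\theta)\inf J\}$.*

*Proof.* The bounds follow directly from the rule. Let $\ell=\log\inf J$. The logarithm of the value eventually enters $[\ell,\ \ell+\log\gamma-\log\theta)$. On this interval, the rule adds $\log\gamma$ modulo $\log\gamma-\log\theta$. This is an irrational rotation, so every forward orbit is dense. ∎

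**4.2. Description of the strategy.** Write $\Delta$ for the current mesh size. The strategy is built from three operations, each consisting of plain iterations.

- To *descend* with a positive spanning set, poll repeatedly with it around the current $x$. Keep $\Delta$ when an unfiltered point is found, and otherwise refine by $\theta$.
- To *probe*, poll around $x$ with $\{u\}\cup V_3$, trying $u$ first. The point $x+\Delta u$, also called a probe, is required to be infeasible and unfiltered.
- To *tune to $J$*, which is done just after a probe, follow the rule of Lemma 4.1. To multiply by $\gamma$, coarsen. To multiply by $\theta$, keep $\Delta$ and repeat the last poll, which is required to fail, and then refine. Stop when the new mesh size is in $J$. Otherwise probe again and continue.

The run is divided into stages $j=1,2,\dots$. If any requirement is violated, the iteration in progress is completed without coarsening and the next stage begins. Choices not specified below are made in a fixed order.

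**Stage $j$.**

1. MEASURE. Descend with $D^*$ until an iteration refines a mesh size at most $1/j$. Let $z_j$ be its center. Let $\hat a$ and $\hat g$ be the forward difference gradients of $c$ and $f$ given by that poll, and require $\hat a\ne0$.

   Choose $e$ to maximize $\hat a^Te$. Put $\hat A=\hat a^Tu$ and $\hat\lambda(d)=-\hat g^Td/\hat a^Td$. Let $v$ minimize $\hat\lambda$ over $V_4$, and require $0<\hat\lambda(v)<\hat\lambda(u)$. Set
   $$\eta=\tfrac1{10}\big(1-\hat\lambda(v)/\hat\lambda(u)\big).$$
   Set $W=c(y)$ if $y$ exists, and $W=c_{\max}$ otherwise.

2. APPROACH. Descend with $\{-v\}\cup V_3$ until an iteration with $\Delta\le W/j$ produces a new $y$. Let $s$ be the mesh size of that iteration. At each iteration that refines, require that $y$ exist and that $c(y)\le j\Delta$.

3. STITCH. Perform the following cycle $\lceil1/s\rceil$ times.

   (a) Probe. Then repeat the following while $y$ is the same as at the start of the cycle. With $z=x+\Delta u$ the latest probe, tune to
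   $$J=\big(\Delta-2\eta c(z)/\hat A,\ \ \Delta-\eta c(z)/\hat A\big),$$
   and probe. Require that $\inf J>0$ and that this last probe have violation at most $(1-\eta/2)c(z)$.

   (b) Tune to $\big((1+\eta)s,\ (1+2\eta)s\big)$.

   (c) Poll around $y$ with $D^*$, trying $v$ first. Require that $y+\Delta v$ become the feasible incumbent. Keep $\Delta$.

LEMMA 4.2. *Every stage has finitely many iterations.*

*Proof.* While descending with a fixed $\Delta$, the feasible incumbents lie in a bounded part of a translate of $\Delta\mathbb Z^n$. Only finitely many trial points are available, so a refinement occurs. Thus MEASURE ends.

If APPROACH did not end, then $\Delta$ would tend to zero while $y$ was eventually constant or absent. This would violate its requirement.

Tuning ends by Lemma 4.1. The loop in (a) ends because $c(z)$ decreases geometrically, whereas $c(z)\ge c(y)>0$ as long as $y$ is unchanged. ∎

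**4.3. Optimality conditions.** The points $z_j$ are feasible centers of unsuccessful polls whose mesh sizes tend to zero. By compactness they have a limit point.

THEOREM 4.3. *Let $X=\mathbb R^n$, let $x_0$ be feasible with $\{c\le0,\ f\le f(x_0)\}$ compact, and let $\log\gamma/\log\theta$ be irrational. For any $\Delta_0>0$, let $\hat z$ be a limit point of the sequence $\{z_j\}$ generated by the strategy. Then either $\hat z$ is a KKT point of (1.1), or $c(\hat z)=0$ and $\nabla c(\hat z)=0$.*

*Proof.* Let $a=\nabla c(\hat z)$ and $g=\nabla f(\hat z)$. Restrict attention to a subsequence of stages along which $z_j\to\hat z$. Then $\hat a\to a$ and $\hat g\to g$.

No feasible point of the unsuccessful poll at $z_j$ improves $f$. If $c(\hat z)<0$, this gives $g^Td\ge0$ on $D^*$, and so $g=0$. Suppose now that $c(\hat z)=0$, that $a\ne0$, and that $\hat z$ is not a KKT point. The same poll gives

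$$
g^Td\ge0\quad\text{for all }d\in D^*\text{ with }a^Td<0. \tag{4.1}
$$

We show that infinitely many stages reduce $f(x)$ by a fixed positive amount, which contradicts compactness.

*The directions.* Pass to a subsequence on which $e$ is constant. Then $a^Te=\|a\|_\infty$, so $a^Td<0$ on $V_2\cup V_3\cup V_4$. Applying (4.1) to $V_2$ gives $|g_i|\le-2g^Te$ for $i\ne l$. Since $g\neq0$, it follows that $g^Te<0$ and that $g^Td>0$ on $V_3\cup V_4$. Thus $\lambda(d)=-g^Td/a^Td$ is positive on $\{u\}\cup V_4$.

The vector $g+\lambda(u)a$ is orthogonal to $u$, and it is nonzero because $\hat z$ is not a KKT point. Since $\{u\}\cup V_4$ positively spans, this vector has a negative product with some $d\in V_4$. This means that $\lambda(d)<\lambda(u)$.

The requirements of MEASURE therefore hold for large $j$. Along a further subsequence $v$ is constant, and

$$
\eta\to\bar\eta=\tfrac1{10}\big(1-\lambda(v)/\lambda(u)\big)\in\big(0,\tfrac1{10}\big).
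$$

Put $A=a^Tu$ and $B=-a^Tv$, so that $0<B\le5A/6$. For a small $\omega>0$, write $A^\pm=(1\pm\omega)A$ and $B^\pm=(1\pm\omega)B$.

Choose a ball $U$ of radius $R\le1$ about $\hat z$ on which the derivatives of $c$ and $f$ along $u$ and $v$ are within a factor $1\pm\omega$ of their values at $\hat z$. Make $R$ small enough that also $\nabla c^Td<0<\nabla f^Td$ on $U$ for all $d\in V_3$. Within $U$, a step from $x$ along $V_3$ is then feasible and filtered.

The finitely many inequalities between constants used below hold once $\omega$ is fixed small enough and $j$ is large. We verify at the end that the trial points under discussion lie in $U$.

*The approach.* During APPROACH, $x$ moves only along $-v$. This raises $c$ at a rate of at least $B^-$, so $x$ moves a distance at most $\|v\|\,|c(z_j)|/B^-$. This distance tends to zero, as do the mesh sizes.

At a refinement, the point $x-\Delta v$ improves $f$ and so must be infeasible. Its violation is at most $B^+\Delta$. Hence $y$ exists and $c(y)\le B^+\Delta\le j\Delta$. Thus APPROACH ends normally, with

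$$
x=y+sv,\qquad c(y)\le B^+s,\qquad s\le W/j. \tag{4.2}
$$

*Infeasible probes are unfiltered.* By Lemma 4.1, all mesh sizes during STITCH are at most $2\gamma s/\theta$. A probe $z$ therefore has $c(z)\le2\gamma A^+s/\theta<W$. It cannot be filtered by $c_{\max}$, or by an infeasible point evaluated before APPROACH.

The infeasible points of APPROACH lie on the ray from its final $x$ in the direction $-v$. Each completed cycle moves $x$ by a positive combination of $u$ and $v$. The probes from any one center use distinct mesh sizes, since no nonempty product of $\gamma$'s and $\theta$'s equals 1. Hence every earlier infeasible point $z'$ of APPROACH or STITCH satisfies

$$
z-z'=\xi u+\zeta v,\qquad\zeta\ge0,\quad(\xi,\zeta)\ne(0,0).
$$

If $c(z')\le c(z)$ and $f(z')\le f(z)$, then the mean value theorem gives

$$
\zeta\,\frac{B^-}{A^+}\le\xi\le\zeta\,\frac{\lambda(v)B^+}{\lambda(u)A^-}.
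$$

Since $\lambda(v)<\lambda(u)$ and $\omega$ is small, this forces $\zeta=\xi=0$, which is impossible.

So every infeasible probe is unfiltered. When its poll is repeated, all trial points are filtered. To verify the requirements of probing and tuning, it now suffices to check that the probes are infeasible.

*One cycle.* Suppose that a cycle starts with

$$
x=y+\Delta v,\qquad s\le\Delta<(1+2\eta)s,\qquad w:=c(y)\le B^+s. \tag{4.3}
$$

This holds for the first cycle by (4.2). The first probe is $y+\Delta(u+v)$. Its violation exceeds $w$, because $A^->B^+$.

Consider a pass through the loop in (a). There $w\le c(z)\le A^+\Delta$, so $\inf J>0$. Every mesh size $t$ used in the pass is at least $\inf J$, and so

$$
c(x+tu)\ge(1-2\eta A^+/\hat A)\,c(z)\ge(1-3\eta)w>0 .
$$

For $t\in J$ we also have $c(x+tu)\le(1-\eta A^-/\hat A)c(z)\le(1-\eta/2)c(z)$. All requirements of (a) are therefore met.

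Part (a) ends with an incumbent $y^+=x+tu$ such that $(1-3\eta)w\le c(y^+)\le w$. By (4.3), $B^-s\le w-c(x)\le B^+(1+2\eta)s$. Consequently,

$$
\frac{B^--3\eta B^+}{A^+}\,s\ \le\ t\ \le\ \frac{(1+2\eta)B^+}{A^-}\,s\ <\ s. \tag{4.4}
$$

The last inequality uses $B/A\le5/6$ and $\bar\eta<1/10$.

The number $t$ is the least mesh size probed from $x$ so far. By Lemma 4.1 and (4.4), part (b) uses no smaller one. Its probes are thus infeasible and do not replace $y^+$.

Part (c) evaluates $x^+=y^++s'v$ with $(1+\eta)s<s'<(1+2\eta)s$. This point is feasible, since $c(x^+)\le B^+s-(1+\eta)B^-s<0$. Moreover, (4.4) gives

$$
\frac{f(x^+)-f(x)}s\le-\lambda(u)\frac{A^-}{A^+}\big(B^--3\eta B^+\big)+\lambda(v)(1+2\eta)B^+ .
$$

At $\omega=0$ and $\eta=\bar\eta$, the right side equals $-\lambda(u)B(5\bar\eta+20\bar\eta^2)$. Hence

$$
f(x^+)-f(x)\le-4\bar\eta\lambda(u)B\,s. \tag{4.5}
$$

So $x^+$ becomes the feasible incumbent, and (4.3) holds for the next cycle.

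*Many cycles.* Every trial point of a cycle is at most two steps from the $x$ at which the cycle starts. It is therefore within $Cs$ of that point, where $C=24\gamma/\theta$. For large $j$, all of APPROACH takes place within $R/2$ of $\hat z$. The preceding arguments thus apply, by induction, to the first $\lfloor R/(2Cs)\rfloor$ cycles.

Since $s\to0$, inequality (4.5) shows that these cycles reduce $f(x)$ by at least $\bar\eta\lambda(u)BR/C$ for all large $j$ in the subsequence. This amount does not depend on $j$, and we have the required contradiction. ∎

## 5. Illustration of the results

The first two examples apply Theorem 3.4 to an arbitrary set of directions. The other two show that its conditions on $\alpha/\beta$ and on resonance cannot be removed.

**5.1. Linear programs.** At a boundary point, the angle between $-\nabla f$ and $\nabla c$ measures the failure of the KKT conditions.

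PROPOSITION 5.1. *Let the factors be commensurable and let $D$ have $N$ elements. There are $K>0$ and a nonempty open set of pairs $(a,g)$, with the angle between $-g$ and $a$ in $(1/(2N),\pi/2)$, for which the following holds. If $R>K\Delta_0$, then every local run from $x_0=0$ on*

$$
\min_{z\in[-R,R]^n}g^Tz\quad\text{s.t.}\quad a^Tz\le0
$$

*keeps its incumbents within $K\Delta_0$ of the origin. None of their limit points is a KKT point.*

*Proof.* Choose a two dimensional subspace onto which no element of $D$ projects to zero. The projections span at most $N$ lines, so some unit vector $t$ in this plane makes an angle of at least $\pi/(2N)$ with each line. Let $a$ be a unit vector in the plane orthogonal to $t$. Then

$$
|t^Td|\le\cot\Big(\frac\pi{2N}\Big)|a^Td|<\frac{2N}\pi|a^Td|\qquad\text{for all }d\in D.
$$

For $g=-a-\frac\pi{6N}t$ we obtain $|\lambda(d)-1|<1/3$. Hence $\lambda>0$ on $D$ and $\alpha<2\beta$. The angle between $-g$ and $a$ is $\arctan(\pi/(6N))$, which exceeds $1/(2N)$ because $N\ge3$.

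These strict inequalities persist when $a$ is replaced by a nearby nonresonant vector. Theorem 3.4 then applies, with one constant $K$, to all pairs in a neighborhood. There is no KKT point in the interior of the box, since $g$ is not a multiple of $a$. ∎

For comparison, let $n=2$, and apply the barrier approach with all directions polled. Consider a boundary limit of unsuccessful poll centers with vanishing mesh sizes, at which both gradients are nonzero. As in (4.1), the cone $\{d:\nabla c^Td<0,\ \nabla f^Td<0\}$ contains no poll direction. The opening of this cone is the angle between $-\nabla f$ and $\nabla c$. With $N$ almost equally spaced directions, the angle is therefore $O(1/N)$. By Proposition 5.1, no local strategy with commensurable factors improves this worst case order.

**5.2. A convex problem.** Call an instance of (1.1) *regular* if $X=\mathbb R^n$, $x_0$ is feasible, $\{c\le0,\ f\le f(x_0)\}$ is compact, and $\nabla c\ne0$ wherever $c=0$.

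PROPOSITION 5.2. *Let the factors be commensurable. For every finite $D$, there is a problem with a linear objective, an analytic strictly convex constraint, and a unique KKT point $z^*$, with the following property. For all $\Delta_0,E>0$, some starting point gives a regular instance on which all incumbents of every local run are at distance at least $E$ from $z^*$.*

*Proof.* Let $a$ be a nonresonant unit vector and let $g=-a$. Then (H) holds with $\alpha=\beta=1$. Take $\varepsilon<1$ and $K$ from Theorem 3.4, and define

$$
f(z)=-a^Tz,\qquad c(z)=a^Tz+\varepsilon\sqrt{1+\|z\|^2}.
$$

Condition (3.1) holds on $\mathbb R^n$, and $\nabla c$ never vanishes. Feasible points satisfy $f(z)\ge\varepsilon\|z\|$, so the feasible level sets are compact.

Since $a^T\nabla c\ge1-\varepsilon$, each line parallel to $a$ meets $\{c=0\}$ exactly once. A boundary point is a KKT point exactly when it is a multiple of $a$, so there is a unique KKT point $z^*$. The boundary is unbounded, so we may choose $x_0$ on it with $\|x_0-z^*\|\ge E+K\Delta_0$. Theorem 3.4 gives the conclusion. ∎

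Together with Section 4, this example determines exactly when a guarantee is possible.

THEOREM 5.3. *Fix $n\ge2$, $\Gamma$, $\Theta$, $\Delta_0$ and $c_{\max}$. The following statements are equivalent.*

1. *The factors are not commensurable.*
2. *There are a finite $D$ and a deterministic strategy, using only observed function values, whose plain run has a KKT limit point of incumbents on every regular instance of (1.1).*
3. *There is a finite $D$ such that every regular instance of (1.1) admits at least one local run with a KKT limit point of incumbents.*

*Proof.* Theorem 4.3 shows that 1 implies 2, and 2 clearly implies 3. If 1 fails, then Proposition 5.2 shows that 3 fails. ∎

**5.3. Sharpness of the constant 2.** The bound $Q-1$ in Lemma 3.3 corresponds to a cycle that the method of [2] can carry out. The next result allows $a$ to be nonresonant.

PROPOSITION 5.4. *Let $f(z)=g^Tz$ and $c(z)=a^Tz$ on $X=\mathbb R^n$. Suppose that $a^Td\ne0$ and $\lambda(d)>0$ for all $d\in D$, and that $\alpha>2\beta$. There are factors of the form (2.1), with $\tau$ rational, such that for $x_0=0$ and every sufficiently small $\Delta_0$, some plain run has $f(x)\to-\infty$.*

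*Proof.* Take $u\in D^+$ with $\lambda(u)=\alpha$ and $v\in D^-$ with $\lambda(v)=\beta$. Put

$$
A=a^Tu,\quad B=-a^Tv,\quad b=\min_D|a^Td|,\quad Q=\alpha/\beta,\quad \sigma=A\Delta_0,
$$

and assume $\sigma<c_{\max}$. Choose a rational $\tau>1$ and $\eta\in(0,1)$ with $Q/\tau\ge2+3\eta$. Let $\Delta'$ be $\Delta_0$ times an integer power of $\tau$, chosen so that $\sigma':=B\Delta'\in[Q\sigma/\tau,\,Q\sigma)$.

Next choose $\gamma=\tau^{w^+}>1$ so large, and then $\theta=\tau^{w^-}$ so small, that

$$
\frac1{\gamma-1}\le\eta,\qquad\gamma\min\{\Delta_0,\Delta'\}>\frac{Q\sigma}b,\qquad
\theta\le\min\Big\{\frac{\Delta'}{\gamma\Delta_0},\ \frac{\Delta_0}{\gamma\Delta'},\ \frac{\eta b}{\tau A}\Big\}.
$$

These factors do not depend on $\Delta_0$. The first two ratios in the last minimum are powers of $\tau$ that are less than 1, so they belong to $\Theta$.

To *exhaust* a center means to poll around it with $D$, keeping the mesh size, until the poll fails. Exhausting $x$ changes no incumbent if $b\Delta>c(y)-c(x)$. Indeed, steps in $D^-$ raise $f$, and steps in $D^+$ give a violation greater than $c(y)$.

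The first iteration exits along $u$. Suppose that an exit $y=x+\Delta_0u$ has just been made, so that $0<c(y)\le\sigma$. We describe a cycle that returns to this situation.

(i) Coarsen by $\gamma$, exhaust $x$, and refine to $\Delta'$. Evaluate $x'=y+\Delta'v$. This is an entry, because $c(x')=c(y)-\sigma'<0$ and
$$f(x')=f(y)+\beta\sigma'<f(y)+\alpha\sigma=f(x).$$

(ii) Coarsen by $\gamma$, exhaust $x'$, and refine to $\Delta_0$. Evaluate $x''=x'+\Delta_0u$. This is an advance, because $c(x'')=c(y)-\sigma'+\sigma<0$. It satisfies $f(x'')<f(x)-\alpha\sigma=f(y)$.

(iii) Now a poll around $y$ with $\Delta\ge c(y)/b$ changes no incumbent. Steps in $D^+$ raise the violation, and steps in $D^-$ give feasible points with $f>f(y)>f(x'')$. Coarsen by $\gamma$. Alternately exhaust $y$ and refine by $1/\tau$ until $\Delta\in[c(y)/b,\ \tau c(y)/b)$. Exhaust $y$ once more and refine by $\theta$. The resulting mesh size $\Delta_*$ satisfies $A\Delta_*<\eta c(y)$.

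(iv) Advance along $u$ one or more times with mesh size $\Delta_*$. Then advance along $u$ once with each mesh size $\Delta_0\gamma^{-l}>\Delta_*$, $l\ge1$, in increasing order. Finally, take a step along $u$ with mesh size $\Delta_0$. Each coarsening used here is by a factor in $\Gamma$.

With one advance at $\Delta_*$, the advances in (iv) have total height at most

$$
\eta\sigma+\sigma/(\gamma-1)\le2\eta\sigma<\sigma'-2\sigma .
$$

We may therefore choose the number of advances at $\Delta_*$ so that the total height $T$ lies in $[\sigma'-2\sigma-A\Delta_*,\ \sigma'-2\sigma)$. The final point then has violation

$$
c(y)-\sigma'+2\sigma+T\in[c(y)-A\Delta_*,\ c(y))\subset(0,c(y)).
$$

The point before it has $c<c(y)-\sigma\le0$. Thus all the advances are indeed feasible, and the final step is an exit along $u$ with mesh size $\Delta_0$. By (ii), the cycle has reduced $f(x)$ by more than $\alpha\sigma$. It can be repeated forever. ∎

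**5.4. A resonant constraint.** The example of Lewis and Torczon, as treated in [2, Section 7.1], uses the directions $\pm(1,1)^T$ and $\pm(1,-1)^T$ and an edge with normal $a=(0,1)^T$. Keep these directions, let $c(z)=a^Tz$ on $\mathbb R^2$, and take $f(z)=g^Tz$ with $g=(-1,-4)^T$. Then $\alpha=5$ and $\beta=3$. With commensurable factors, every part of (H) holds except nonresonance.

Start at the origin with a fixed mesh size $\Delta<c_{\max}$. Alternate exits along $(1,1)^T$ with entries along $(1,-1)^T$. Each exit after the first has exactly the same violation as the previous one and a smaller objective value, so it is accepted. The feasible incumbents $(2i\Delta,0)^T$ move without bound.

This progress depends on the relation $a^T\big((1,1)^T+(1,-1)^T\big)=0$. If $a$ is perturbed slightly to a nonresonant vector, then Theorem 3.4 confines every local run from the origin to a distance $O(\Delta_0)$. The implied constant depends on the perturbation.

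**5.5. Discussion.** With the mesh rule of [2], the conclusion of [2, Proposition 6.7] cannot be strengthened to the KKT conditions by a better choice of poll centers, a larger finite set of directions, or an opportunistic SEARCH within a bounded number of mesh steps. Assuming convexity and analyticity does not help. Corollary 3.5 shows that the difficulty is present near a generic solution with one active constraint. Since (1.1) is a special case of the problem in [2], these negative results apply to that larger class as well.

The results have limits. They do not cover global or surrogate based SEARCH steps, which Audet and Dennis favor, or polling around other filter points. The constant $K$ can be large, so a coarse initial mesh may still give substantial progress. The borderline case $\alpha=2\beta$ with coarsening is not decided.

The strategy of Section 4 shows that a guarantee is possible, and we make no claim about its efficiency. We have not determined whether incommensurable factors also suffice when several constraints are active at the limit.

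## REFERENCES

[1] AUDET C. (2004), "Convergence results for generalized pattern search algorithms are tight," *Optimization and Engineering* 5, 101–122.

[2] AUDET C. and DENNIS J.E. JR. (2004), "A pattern search filter method for nonlinear programming without derivatives," *SIAM Journal on Optimization* 14, 980–1010. Section and statement numbers refer to the report version, DTIC ADA445706.

[3] AUDET C. and DENNIS J.E. JR. (2006), "Mesh adaptive direct search algorithms for constrained optimization," *SIAM Journal on Optimization* 17, 188–217.

[4] AUDET C. and DENNIS J.E. JR. (2009), "A progressive barrier for derivative-free nonlinear programming," *SIAM Journal on Optimization* 20, 445–472.

[5] BRILLI A., CUSTÓDIO A.L., LIUZZI G. and SILVA E.J. (2024), "Nonlinear derivative-free constrained optimization with a penalty-interior point method and direct search," arXiv:2407.21634.

[6] DENNIS J.E. JR., PRICE C.J. and COOPE I.D. (2004), "Direct search methods for nonlinearly constrained optimization using filters and frames," *Optimization and Engineering* 5, 123–144.

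[7] DZAHINI K.J., RINALDI F., ROYER C.W. and ZEFFIRO D. (2025), "Direct-search methods in the year 2025: Theoretical guarantees and algorithmic paradigms," arXiv:2403.05322.

[8] FLETCHER R. and LEYFFER S. (2002), "Nonlinear programming without a penalty function," *Mathematical Programming* 91, 239–269.

[9] HUANG C. and ZHANG Z. (2026), "Non-convergence analysis of probabilistic direct search," arXiv:2606.01320.

[10] LEWIS R.M. and TORCZON V. (1999), "Pattern search algorithms for bound constrained minimization," *SIAM Journal on Optimization* 9, 1082–1099.

[11] LEWIS R.M. and TORCZON V. (2002), "A globally convergent augmented Lagrangian pattern search algorithm for optimization with general constraints and simple bounds," *SIAM Journal on Optimization* 12, 1075–1089.

[12] ROBERTS S.M. and LYVERS H.I. (1961), "The gradient method in process control," *Industrial and Engineering Chemistry* 53, 877–882.

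[13] TORCZON V. (1997), "On the convergence of pattern search algorithms," *SIAM Journal on Optimization* 7, 1–25.
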